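\documentclass[letterpaper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,times,braket,hyperref}

\newcommand{\tr}{\mathrm{Tr}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\dn}{^{\downarrow}}
\newcommand{\cN}{\mathcal{N}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{On rearrangement inequalities for the beam splitter and linear interferometers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that if the two single-mode inputs of a beam splitter are independent and diagonal in the number state basis,
then the output is majorized by the output obtained after sorting the eigenvalues of each input in decreasing order.
This gives the exact minimum output entropy over such inputs with prescribed spectra. It follows from a
Brascamp--Lieb--Luttinger type inequality that we prove for the photon-counting probabilities of every linear
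interferometer. We also show that the result does not extend to two arbitrary inputs. The majorization fails at every
transmissivity in $(0,1)$. For transmissivities close to $0$ or $1$, there are inputs that produce strictly less von
Neumann entropy than all diagonal inputs with the same spectra. The same is true for each R\'enyi entropy of positive
order, but not for order zero.
\end{abstract}

\section{Introduction}

The Entropy Photon-Number Inequality (EPnI) of Guha, Erkmen and Shapiro \cite{guha} bounds the output entropy of a
beam splitter in terms of the input entropies. A proof for inputs of finite energy was recently given in Ref.
\cite{openai}. Its classical counterpart, the entropy power inequality, has a much finer form. By the rearrangement
inequality of Riesz \cite{riesz}, extended to several functions by Rogers \cite{rogers} and by Brascamp, Lieb and
Luttinger \cite{bll}, no R\'enyi entropy of a sum of independent random variables increases when the densities are
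replaced by their symmetric decreasing rearrangements \cite{wang}.

The corresponding quantum problem is to find the least output entropy when the whole spectra of the inputs are given.
Let the modes $a$ and $b$ be in the state $\rho_A\otimes\rho_B$, let $0<\eta<1$, and write
$\rho_A\boxplus_\eta\rho_B$ for the state of the mode
\begin{equation}
c=\sqrt{\eta}\,a+\sqrt{\tau}\,b,\qquad \tau\triangleq1-\eta .
\end{equation}
Let $\lambda_0(\rho)\geq\lambda_1(\rho)\geq\cdots$ be the nonzero eigenvalues of a state $\rho$, followed by zeros if
the rank is finite, and put $\rho\dn=\sum_k\lambda_k(\rho)\ket{k}\bra{k}$. The state is called passive if
$\rho=\rho\dn$. We write $\rho\prec\sigma$ if $\sum_{k<r}\lambda_k(\rho)\leq\sum_{k<r}\lambda_k(\sigma)$ for all $r$.
The analogue of the Riesz inequality would be
\begin{equation}
\label{maj}
\rho_A\boxplus_\eta\rho_B\ \prec\ \rho_A\dn\boxplus_\eta\rho_B\dn .
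\end{equation}
As far as we know, the proposal of \eqref{maj} as a precursor of the EPnI goes back to Jabbour \cite{thesis}. It
implies
\begin{equation}
\label{ent}
S_p(\rho_A\boxplus_\eta\rho_B)\geq S_p(\rho_A\dn\boxplus_\eta\rho_B\dn),\qquad 0\leq p\leq\infty,
\end{equation}
where $S_p(\rho)=(1-p)^{-1}\log\tr\rho^p$. Here $S_0$ is the logarithm of the rank, $S_1$ is the von Neumann entropy
and $S_\infty=-\log\lambda_0$.

Das, Sharma and Muthukrishnan \cite{das} studied inputs that have the number states as eigenvectors. With the vacuum
at one port and two nonzero eigenvalues at the other, they showed that moving these eigenvalues to the two lowest
levels does not increase the output entropy. They asked what can be said when the inputs lack this structure. De Palma,
Trevisan and Giovannetti \cite{dtg1} proved \eqref{maj} when one input is thermal and the other is arbitrary, and used
it to prove the single-mode EPnI with a vacuum port \cite{dtg2}. Their argument relies on the semigroup formed by the
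thermal attenuators. For a general passive state at one port, Jabbour and Cerf \cite{jc1} showed that passive inputs
give passive outputs and that majorization between passive inputs is preserved. To our knowledge, \eqref{maj} has been
open both in general and for two diagonal inputs.

In this paper, we settle both questions. We prove a rearrangement inequality for the transition probabilities of every
linear interferometer (Theorem \ref{thm:bll}). It gives \eqref{maj} for all inputs that are diagonal in the number
state basis, for any number of ports, together with the cases of equality (Theorem \ref{thm:maj}). For general inputs,
we show that \eqref{maj} is false for every $\eta$ (Theorem \ref{thm:false}). Finally, \eqref{ent} holds for all inputs
and all $\eta$ if and only if $p=0$ (Theorem \ref{thm:renyi}). The last result uses a recent example of Nicola
\cite{nicola} from time-frequency analysis.

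\section{The interferometer and beam-splitter transformations}

Let $\N=\{0,1,\ldots\}$, let $N$ be the number operator and let $\Pi_r=\sum_{k<r}\ket{k}\bra{k}$. We use the Bargmann
representation, in which $\ket{k}$ is the function $z^k/\sqrt{k!}$. The beam-splitter unitary $U$, with inputs $A,B$
and outputs $C,D$, is given by
\begin{equation}
\label{kernel}
\sum_{i,j,k,l}\bra{k,l}U\ket{i,j}\frac{x^iy^jz^kw^l}{\sqrt{i!\,j!\,k!\,l!}}
=\exp\left[\sqrt{\eta}\,(xz+yw)+\sqrt{\tau}\,(yz-xw)\right].
\end{equation}
Note that $\rho_A\boxplus_\eta\rho_B=\rho_B\boxplus_{1-\eta}\rho_A$.

For an $m\times m$ matrix $V$, let $\Gamma(V)$ be the operator on $m$ modes that acts as $V^{\otimes n}$ on the
$n$-photon subspace. A linear interferometer is $\Gamma(V)$ with $V$ unitary. Its transition probabilities
\begin{equation}
K_V(\pmb{i},\pmb{k})=\left|\bra{\pmb{k}}\Gamma(V)\ket{\pmb{i}}\right|^2,\qquad \pmb{i},\pmb{k}\in\N^m,
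\end{equation}
form an array on $\N^{2m}$. We now isolate the one property of this array that is needed.

For an array $K$ on $\N^d$, define the formal power series
\begin{equation}
\widehat{K}=\sum_{\pmb{n}}K(\pmb{n})\,x_1^{n_1}\cdots x_d^{n_d},\qquad
E=\prod_{j=1}^d\frac{1}{1-x_j},\qquad t_j=\frac{x_j}{1-x_j}.
\end{equation}
We call $K$ \emph{admissible} if $K\geq0$ and there are numbers $w_J\geq0$ such that
\begin{equation}
\label{adm}
\Lambda\widehat{K}=E,\qquad\text{where}\quad \Lambda=\sum_{J\subseteq\{1,\ldots,d\}}w_J\prod_{j\in J}t_j .
\end{equation}

\begin{lemma}
\label{lem:adm}
For every unitary $V$, the array $K_V$ is admissible. So is the array $K'_V(\pmb{i},k)$ on $\N^{m+1}$ that gives the
probability of $k$ photons in the first output, with
\begin{equation}
\label{marg}
\Lambda=1+t_{m+1}+\sum_{j=1}^m|V_{1j}|^2t_j .
\end{equation}
\end{lemma}

\begin{proof}
Let $X=\mathrm{diag}(x_1,\ldots,x_m)$ and $Z=\mathrm{diag}(x_{m+1},\ldots,x_{2m})$ with $|x_j|<1$. The map $\Gamma$ is
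multiplicative, and $\tr\,\Gamma(Y)=1/\det(I-Y)$ for $\|Y\|<1$. The latter is MacMahon's master theorem, and is seen by
bringing $Y$ to triangular form. Hence,
\begin{equation}
\label{gen}
\widehat{K}_V=\tr\left[\Gamma(Z)\Gamma(V)\Gamma(X)\Gamma(V)^\dagger\right]=\frac{1}{\det(I-ZVXV^\dagger)} .
\end{equation}
Put $T=\mathrm{diag}(t_1,\ldots,t_{2m})$ and
$G=\left(\begin{smallmatrix}I&-V^\dagger\\-V&I\end{smallmatrix}\right)$. Taking the factor $1/(1-x_j)$ out of the
$j$th row, we get
\begin{equation}
\det(I+TG)=E\det\begin{pmatrix}I&-XV^\dagger\\-ZV&I\end{pmatrix}=E\det(I-ZVXV^\dagger).
\end{equation}
Thus \eqref{adm} holds with $\Lambda=\det(I+TG)$. The coefficients $w_J$ are the principal minors of $G$, and they are
non-negative because $G$ is positive semidefinite.

Formula \eqref{gen} remains valid for $x_{m+2}=\cdots=x_{2m}=1$, where it gives $\widehat{K}'_V$. In this case $I-Z$ has
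rank one, and the determinant equals
\[
\prod_{j=1}^m(1-x_j)\,\Big[1+(1-x_{m+1})\sum_{j=1}^m|V_{1j}|^2t_j\Big].
\]
Multiplying by $\prod_{j\leq m+1}(1-x_j)^{-1}$ gives \eqref{marg}.
\end{proof}

For $m=2$, \eqref{gen} is the generating function from which Jabbour and Cerf derived their recurrence for the
beam-splitter probabilities \cite{jc2,jc1}.

\section{The inputs are diagonal in the number state basis}

We first treat indicator functions. We write $\pmb{l}\leq\pmb{m}$ for the coordinatewise order on $\N^d$, and for such
a pair we put $J(\pmb{l},\pmb{m})=\{j:l_j<m_j\}$.

Let $A_1,\ldots,A_d\subset\N$ be finite sets with $|A_j|=n_j+1$. Choose strictly increasing maps $\pi_j:\N\to\N$ that
take $\{0,\ldots,n_j\}$ onto $A_j$, and let $\pi\pmb{l}=(\pi_1(l_1),\ldots,\pi_d(l_d))$. For an admissible $K$, define
\begin{equation}
\label{defect}
\Delta(\pmb{m})\triangleq1-\sum_{\pmb{l}\leq\pmb{m}}w_{J(\pmb{l},\pmb{m})}K(\pi\pmb{l}).
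\end{equation}

\begin{lemma}
\label{lem:sets}
We have $\Delta\geq0$ and
\begin{equation}
\label{sets}
\sum_{\pmb{m}\leq\pmb{n}}K(\pmb{m})-\sum_{\pmb{m}\in A_1\times\cdots\times A_d}K(\pmb{m})
=\sum_{\pmb{m}\leq\pmb{n}}K(\pmb{n}-\pmb{m})\Delta(\pmb{m})\ \geq\ 0 .
\end{equation}
\end{lemma}

\begin{proof}
Since $t_j=x_j+x_j^2+\cdots$, the coefficient of a monomial in $\Lambda$ is $w_J$, where $J$ is the set of variables
that occur in it. Comparing the coefficients in \eqref{adm}, we get
\begin{equation}
\label{sumrule}
\sum_{\pmb{l}\leq\pmb{m}}w_{J(\pmb{l},\pmb{m})}K(\pmb{l})=1\qquad\forall~\pmb{m}\in\N^d .
\end{equation}
Write \eqref{sumrule} at the point $\pi\pmb{m}$. As the maps $\pi_j$ are strictly increasing, the points $\pi\pmb{l}$
with $\pmb{l}\leq\pmb{m}$ are distinct, lie below $\pi\pmb{m}$, and satisfy
$J(\pi\pmb{l},\pi\pmb{m})=J(\pmb{l},\pmb{m})$. The sum in \eqref{defect} therefore consists of some of the terms of a
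sum of non-negative numbers that equals one. Hence, $\Delta\geq0$.

In terms of power series, \eqref{defect} reads $\widehat{\Delta}=E-\Lambda\,\widehat{K\circ\pi}$. Multiplying by
$\widehat{K}$ and using \eqref{adm} once more, we get
\begin{equation}
\widehat{K}\widehat{\Delta}=E\widehat{K}-E\,\widehat{K\circ\pi}.
\end{equation}
The coefficient of $x_1^{n_1}\cdots x_d^{n_d}$ gives the identity in \eqref{sets}, and its sign follows from $K\geq0$.
\end{proof}

For a bounded sequence $f:\N\to[0,\infty)$, let $f\dn$ be its decreasing rearrangement. That is, for each $t>0$,
$\{f\dn>t\}$ is the initial segment of $\N$ having the same cardinality as $\{f>t\}$.

\begin{theorem}
\label{thm:bll}
For every $m\times m$ unitary $V$ and all bounded non-negative sequences $f_1,\ldots,f_m,h_1,\ldots,h_m$,
\begin{equation}
\label{bll}
\sum_{\pmb{i},\pmb{k}}K_V(\pmb{i},\pmb{k})\prod_{j=1}^mf_j(i_j)\,h_j(k_j)\ \leq\
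\sum_{\pmb{i},\pmb{k}}K_V(\pmb{i},\pmb{k})\prod_{j=1}^mf_j\dn(i_j)\,h_j\dn(k_j).
\end{equation}
\end{theorem}

\begin{proof}
For indicators of finite sets, this follows from Lemmas \ref{lem:adm} and \ref{lem:sets}. It extends to infinite sets
by monotone convergence. In general, write each sequence as $f=\int_0^\infty1_{\{f>t\}}\,dt$ and integrate the
inequality for the level sets.
\end{proof}

We now apply this to a single output. Let $m\geq2$, and let $\eta_1,\ldots,\eta_m>0$ add up to one. Let $\omega$ be the
state of the mode $c=\sum_j\sqrt{\eta_j}\,a_j$ when the input is $\rho_1\otimes\cdots\otimes\rho_m$, and let $\omega^*$
be its state when the input is $\rho_1\dn\otimes\cdots\otimes\rho_m\dn$.

\begin{theorem}
\label{thm:maj}
If $\rho_1,\ldots,\rho_m$ are diagonal in the number state basis, then $\omega^*$ is passive and
\begin{equation}
\omega\prec\omega^* .
\end{equation}
Consequently, $S_p(\omega)\geq S_p(\omega^*)$ for all $p\in[0,\infty]$. If $p>0$ and $S_p(\omega^*)<\infty$, then
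equality holds if and only if every $\rho_j$ is passive.
\end{theorem}

\begin{proof}
Both outputs are diagonal, since the inputs are invariant under a common phase rotation. Choose $V$ with first row
$(\sqrt{\eta_1},\ldots,\sqrt{\eta_m})$. In \eqref{bll}, take $f_j(i)=\bra{i}\rho_j\ket{i}$, let $h_1$ be the indicator
of a set $F$ with $r$ elements, and let $h_2=\cdots=h_m=1$. We get
\begin{equation}
\sum_{k\in F}\bra{k}\omega\ket{k}\leq\sum_{k<r}\bra{k}\omega^*\ket{k}.
\end{equation}
Applied to passive inputs, this shows that $\omega^*$ is passive. Maximizing over $F$ then gives $\omega\prec\omega^*$.

Suppose next that $\lambda_0(\omega)=\lambda_0(\omega^*)$, so that $\bra{k}\omega\ket{k}=\bra{0}\omega^*\ket{0}$ for
some $k$. Each $f_j$ is a combination, with strictly positive coefficients, of the indicators of its nonempty level
sets $\{f_j>t\}$, $t>0$. Hence, for any choice $A_1,\ldots,A_m$ of such level sets, the difference in \eqref{sets}
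vanishes for $K=K'_V$ and $A_{m+1}=\{k\}$.

Note that $K'_V(\pmb{i},0)>0$ for all $\pmb{i}$. Indeed, projecting the mode $c$ on the vacuum restricts a Bargmann
function to the hyperplane $\sum_j\sqrt{\eta_j}\,z_j=0$, on which no monomial vanishes identically. Since $n_{m+1}=0$,
it follows from \eqref{sets} that $\Delta(\pmb{m})=0$ for all $\pmb{m}\leq\pmb{n}$.

At $\pmb{m}=\pmb{0}$, this says that $K'_V(\pmb{i},k)=1$, where $i_j=\min A_j$. As $K'_V(\pmb{i},0)>0$, we must have
$k=0$. The mean output photon number $\sum_j\eta_ji_j$ is then zero, and so $0\in A_j$ for every $j$. Now let $\pmb{m}$
have $n_j$ in the $j$th place and zeros elsewhere, and let $L=\max A_j$. Using \eqref{marg}, we get
\begin{equation}
0=1-(1-\eta_j)^L-\eta_j\sum_{l\in A_j,\ l<L}(1-\eta_j)^l=\eta_j\sum_{l\notin A_j,\ l<L}(1-\eta_j)^l .
\end{equation}
Thus every level set is an initial segment, and every $\rho_j$ is passive.

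The statements for $p=0$ and $p=\infty$ follow. For the other orders, let $\Phi(x)$ be $x^p$, $-x\log x$ or $-x^p$
according as $p<1$, $p=1$ or $p>1$. Then $\Phi''<0$ and
\[
\tr\,\Phi(\omega)=\Phi'(1)+\int_0^1\left[-\Phi''(t)\right]\sum_k\min\{\lambda_k(\omega),t\}\,dt .
\]
The inner sum equals $1-\max_r\sum_{k<r}[\lambda_k(\omega)-t]$, so it is at least as large for $\omega$ as for
$\omega^*$. It is strictly larger for $\lambda_0(\omega)<t<\lambda_0(\omega^*)$, and this interval is nonempty unless
all the inputs are passive.
\end{proof}

For $m=2$, Theorem \ref{thm:maj} is \eqref{maj} for diagonal inputs. If these have finite energy, it can be combined
with the EPnI \cite{openai} for the passive pair to give
\begin{equation}
S_1(\rho_A\boxplus_\eta\rho_B)\geq S_1(\rho_A\dn\boxplus_\eta\rho_B\dn)
\geq g\left\{\eta\,g^{-1}[S_1(\rho_A)]+\tau\,g^{-1}[S_1(\rho_B)]\right\},
\end{equation}
where $g(x)=(x+1)\log(x+1)-x\log x$. The first bound is attained for every pair of spectra.

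The majorization also holds for the amplifier $c=\sqrt{G}\,a+\sqrt{G-1}\,b^\dagger$ with two independent diagonal
inputs. Its probability for the transition $(i,j)\to(k,l)$ is $1/G$ times that of the transition $(i,l)\to(k,j)$ in a
beam splitter with $\eta=1/G$ \cite{jc2}. Hence it satisfies \eqref{bll}, and the first paragraph of the above proof
applies.

\section{$\rho_A$ is pure and $\rho_B$ has finite rank}

We now allow arbitrary eigenvectors, and show that \eqref{maj} fails already for small ranks.

\begin{theorem}
\label{thm:false}
Let $0<\eta<1$, and let $r$ be an integer with
\begin{equation}
\label{thr}
r>\frac{1+\sqrt{\eta}}{1-\sqrt{\eta}} .
\end{equation}
There are a pure state $\rho_A$ and a state $\rho_B$ with $r$ equal nonzero eigenvalues, both of finite energy, such
that
\begin{equation}
\lambda_0(\rho_A\boxplus_\eta\rho_B)>\lambda_0(\rho_A\dn\boxplus_\eta\rho_B\dn).
\end{equation}
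In particular, \eqref{maj} fails, and so does \eqref{ent} for all sufficiently large $p$.
\end{theorem}

\begin{proof}
The output for $\rho_A\dn=\ket{0}\bra{0}$ and $\rho_B\dn=\Pi_r/r$ is passive. Its largest eigenvalue is therefore the
vacuum probability, which is $r^{-1}\sum_{n<r}\eta^n$.

Let $u=\sqrt{\eta}$, and let $M_{ki}=\bra{k}_CU\ket{i}_A$. This is an operator from $B$ to $D$, and we identify these
two modes. By \eqref{kernel}, $M_{03}=-M_{30}^\dagger$, and the only nonzero entries of $M_{00}$, $M_{30}$ and $M_{33}$
are
\begin{align}
\bra{n}M_{00}\ket{n}&=u^n,\qquad
\bra{n}M_{30}\ket{n+3}=\tau^{3/2}u^n\binom{n+3}{3}^{1/2},\\
\bra{n}M_{33}\ket{n}&=u^{n+3}\sum_{j=0}^3\binom{3}{j}\binom{n}{j}\left(-\frac{\tau}{\eta}\right)^j .
\end{align}
For real $\epsilon$, let $\ket{\psi_\pm}=(\ket{0}\pm\epsilon\ket{3})/\sqrt{1+\epsilon^2}$. Then
\begin{equation}
M\triangleq\bra{\psi_+}_CU\ket{\psi_-}_A=\frac{M_{00}+\epsilon(M_{30}+M_{30}^\dagger)-\epsilon^2M_{33}}{1+\epsilon^2}
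\end{equation}
is bounded, self-adjoint and analytic in $\epsilon$. The eigenvalues $u^n$ of $M_{00}$ are simple and isolated. By
second-order perturbation theory, $M$ has the eigenvalues $\theta_n=u^n(1+\epsilon^2\kappa_n)+O(\epsilon^3)$, $n<r$,
where
\begin{equation}
\kappa_n=\frac{\tau^3}{1-u^3}\left[\binom{n+3}{3}-\frac{1}{u^3}\binom{n}{3}\right]
-u^3\sum_{j=0}^3\binom{3}{j}\binom{n}{j}\left(-\frac{\tau}{\eta}\right)^j-1 .
\end{equation}
Substitute $\binom{n+3}{3}=\sum_j\binom{3}{j}\binom{n}{j}$. The terms with $\binom{n}{3}$ cancel, and with
$C=3\tau/[u(1-u^3)]$ we get
\begin{equation}
\kappa_n=C\left[-u^3+u(1+u-2u^2)\,n-\tau(1-u)\binom{n}{2}\right]=\eta\,q(n+1)-q(n),
\end{equation}
where
\begin{equation}
q(n)=C\left[(1-u)\binom{n}{2}-un\right]=\frac{Cn}{2}\left[(1-u)n-(1+u)\right].
\end{equation}
Hence, $\sum_{n<r}\eta^n\kappa_n=\eta^rq(r)$, which is positive by \eqref{thr}.

Let $\rho_A=\ket{\psi_-}\bra{\psi_-}$, and let $r\rho_B$ be the spectral projector of $M$ for
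$\theta_0,\ldots,\theta_{r-1}$. The energy of $\rho_B$ is finite because $NM$ is bounded. We have
\begin{equation}
\bra{\psi_+}\rho_A\boxplus_\eta\rho_B\ket{\psi_+}=\tr(M\rho_BM)
=\frac1r\sum_{n<r}\eta^n+\frac{2\epsilon^2}{r}\eta^rq(r)+O(\epsilon^3).
\end{equation}
The result follows by taking $\epsilon\neq0$ small, and by using $S_p\to S_\infty$ as $p\to\infty$.
\end{proof}

By exchanging the ports, we may assume that $\eta\leq1/2$, and then $r=6$ always suffices. For $\eta<1/9$, we can take
$r=2$. Thus two nonzero eigenvalues, as in Ref. \cite{das}, are enough for a violation once the vacuum is replaced by a
nearby pure state. Coherences between $\ket{0}$ and $\ket{n}$, $n\geq3$, have also been used to disprove the Wigner
entropy conjecture \cite{wigner}.

\section{$\rho_A$ and $\rho_B$ are arbitrary states}

The failure of majorization still leaves open whether \eqref{ent} holds for the von Neumann entropy. To decide this, we
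construct inputs for which the output entropy is governed by a single overlap.

Let $W(z)=\exp(za^\dagger-\bar{z}a)$ be the displacement operator, and let $d\mu=d^2z/\pi$. For a bounded measurable
set $\Omega\subset\mathbb{C}$ with $\mu(\Omega)=s>0$, define the channel
\begin{equation}
\cN_\Omega(\rho)=\frac1s\int_\Omega W(z)\rho\,W(z)^\dagger\,d\mu(z).
\end{equation}
Let $\Omega_0=\{|z|^2<s\}$ be the disc of the same measure. The following lemma is due to Nicola
\cite[Proposition 5.1]{nicola}. We include the computation since we need $\psi$ to have a bounded number of photons.

\begin{lemma}
\label{lem:amb}
For $s>6$, there are a unit vector $\psi\in\mathrm{span}\{\ket{0},\ket{4}\}$ and a bounded set $\Omega$ with
$\mu(\Omega)=s$ such that
\begin{equation}
\label{amb}
\int_\Omega|\bra{\psi}W(z)\ket{\psi}|^2d\mu>\int_{\Omega_0}|\bra{0}W(z)\ket{0}|^2d\mu=1-\e^{-s}.
\end{equation}
\end{lemma}

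\begin{proof}
Write $z=\sqrt{t}\,\e^{\iota\varphi}$, so that $d\mu=dt\,d\varphi/2\pi$. Let $v(t)=2t^2/\sqrt{6}$, and take
$\ket{\psi}=(\ket{0}+\epsilon\ket{4})/\sqrt{1+\epsilon^2}$ and $\Omega=\{t<s+\epsilon v(s)\cos4\varphi\}$. Uniformly
for bounded $t$, the integrand on the left of \eqref{amb} is
\[
\e^{-t}\left[1+\epsilon v(t)\cos4\varphi+\epsilon^2\left(\tfrac16t^4\cos^24\varphi+2L_4(t)-2\right)\right]+O(\epsilon^3),
\]
where $L_4(t)=1-4t+3t^2-\frac23t^3+\frac1{24}t^4$. The terms of order $\epsilon$ average to zero. At order
$\epsilon^2$, moving the boundary contributes $\e^{-s}v(s)^2/4=\e^{-s}s^4/6$, and the disc contributes
\[
\int_0^s\e^{-t}\left(\tfrac16t^4-\tfrac43t^3+6t^2-8t\right)dt=-\e^{-s}\left(\tfrac16s^4-\tfrac23s^3+4s^2\right).
\]
The total is $\frac23s^2(s-6)\e^{-s}>0$.
\end{proof}

Next, we show that a beam splitter with $\tau\to0$ can simulate this noise using a state $\rho_B$ whose spectrum does
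not depend on the shape of $\Omega$.

\begin{lemma}
\label{lem:limit}
Fix $\Omega$ as above and $\alpha\in(0,1)$, and let $r=\lfloor s/\tau\rfloor$. For small $\tau$, there are projectors
$Q$ of rank $r$ and finite energy, with $Q\ket{0}=\ket{0}$, and with $Q=\Pi_r$ when $\Omega=\Omega_0$, for which the
following holds. Let
\begin{equation}
\sigma_\tau=(1-\alpha)\ket{0}\bra{0}+\alpha Q/r .
\end{equation}
If $0<p\leq\infty$ and $\rho$ is a state with $\tr(\rho N^\ell)<\infty$ for some integer $\ell>1/p$, then
\begin{equation}
\lim_{\tau\to0}S_p(\rho\boxplus_{1-\tau}\sigma_\tau)=S_p\left[(1-\alpha)\rho+\alpha\cN_\Omega(\rho)\right]<\infty .
\end{equation}
\end{lemma}

\begin{proof}
Let $\ket{\beta}$ denote the coherent states, and let
$R=\int_{\Omega/\sqrt{\tau}}\ket{\beta}\bra{\beta}\,d\mu(\beta)$. Then $0\leq R\leq I$, $\tau\,\tr R=s$, and
\[
\tau\,\tr R^2=\int_\Omega\int_\Omega\tau^{-1}\e^{-|z-w|^2/\tau}d\mu(z)\,d\mu(w)\to s,
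\]
since the kernel is an approximate identity. Choose $s'\geq s$ with $|z|^2\leq s'$ on $\Omega$, and put
$L=\lceil2s'/\tau\rceil$. By Chebyshev's inequality, $\bra{\beta}(I-\Pi_L)\ket{\beta}\leq\tau/s'$ on
$\Omega/\sqrt{\tau}$. Hence, $R'=\Pi_LR\,\Pi_L$ satisfies $\|R-R'\|_1=o(r)$, and therefore $\tr(R'-R'^2)=o(r)$.

Rounding each eigenvalue of $R'$ to the nearer of $0$ and $1$ changes $R'$ by at most $2\,\tr(R'-R'^2)$ in trace norm.
This gives a projector below $\Pi_L$ of rank $r+o(r)$. By adding and removing $o(r)$ dimensions, we get a projector
$Q\leq\Pi_L$ of rank $r$ with $Q\ket{0}=\ket{0}$ and $\|Q/r-\tau R/s\|_1\to0$. For the disc, $R'$ is diagonal with
non-increasing entries, so we can take $Q=\Pi_r$.

Displacing the second input by $\beta$ displaces the output by $\sqrt{\tau}\beta$. Hence,
\[
\rho\boxplus_{1-\tau}(\tau R/s)=\cN_\Omega\left(\rho\boxplus_{1-\tau}\ket{0}\bra{0}\right).
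\]
Also, $\rho\boxplus_{1-\tau}\ket{0}\bra{0}\to\rho$ in trace norm, as $U\to I$ strongly. It follows that
$\omega_\tau=\rho\boxplus_{1-\tau}\sigma_\tau$ converges to $(1-\alpha)\rho+\alpha\cN_\Omega(\rho)$ in trace norm, and
so each eigenvalue converges.

Since $\sigma_\tau$ has fewer than $L$ photons, the binomial expansion of $c^\ell$ gives
\begin{equation}
\label{moment}
\big\|c^\ell(\rho\otimes\sigma_\tau)^{1/2}\big\|_2\leq
\sum_{j=0}^\ell\binom{\ell}{j}\big\|a^j\rho^{1/2}\big\|_2\,(\tau L)^{(\ell-j)/2}.
\end{equation}
Thus $\tr(\omega_\tau N^\ell)$ stays bounded, and
$\lambda_k(\omega_\tau)\leq\tr[\omega_\tau(I-\Pi_k)]=O(k^{-\ell})$ uniformly in $\tau$. The entropies converge by
dominated convergence.
\end{proof}

The estimate \eqref{moment}, with $a+z$ in place of $c$, also shows that $\cN_\Omega$ preserves the finiteness of the
$\ell$th moment of $N$.

\begin{theorem}
\label{thm:renyi}
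For $p=0$, \eqref{ent} holds for all states and all $\eta\in(0,1)$. For each $p\in(0,\infty]$, there is $\tau_p>0$ such
that, whenever $0<\min\{\eta,1-\eta\}<\tau_p$, some states of finite energy satisfy
\begin{equation}
S_p(\rho_A\boxplus_\eta\rho_B)<S_p(\rho_A\dn\boxplus_\eta\rho_B\dn).
\end{equation}
One of these states has finite rank, and for $p\geq1$ the other one is pure.
\end{theorem}

\begin{proof}
We first consider $p=0$. Take subspaces spanned by $r_A$ and $r_B$ eigenvectors of $\rho_A$ and $\rho_B$ with nonzero
eigenvalues. If $\phi$ and $\chi$ lie in these subspaces, then $\bra{0}_DU(\phi\otimes\chi)$ lies in the support of the
output. By \eqref{kernel}, its Bargmann function is $\phi(\sqrt{\eta}\,z)\chi(\sqrt{\tau}\,z)$. The nonzero elements of
an $r$-dimensional space of entire functions have exactly $r$ different orders of vanishing at the origin. These orders
add under multiplication, so the products have at least $r_A+r_B-1$ different orders, and the output has at least this
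rank. On the other hand, passive inputs of ranks $r_A$ and $r_B$ carry at most $r_A+r_B-2$ photons. This proves
\eqref{ent} for finite ranks. If an input has infinite rank, the same bound shows that the output does too.

Now let $p>0$. By symmetry, it is enough to consider small $\tau$. Fix $s=7$, take $\psi$ and $\Omega$ from Lemma
\ref{lem:amb}, and put $P=\ket{\psi}\bra{\psi}$ and $P_0=\ket{0}\bra{0}$. Then \eqref{amb} says that
\begin{equation}
\label{gap}
\gamma\triangleq1-\tr[P\,\cN_\Omega(P)]\ <\ \gamma_0\triangleq1-\tr[P_0\,\cN_{\Omega_0}(P_0)].
\end{equation}
If $\sigma_\tau$ is the state of Lemma \ref{lem:limit} for $\Omega$, then $\sigma_\tau\dn$ is the state of that lemma
for $\Omega_0$. Hence, it suffices to find $\alpha$ and a state $\rho$, with a finite moment of integer order
$\ell>1/p$, such that $S_p(\omega_\alpha)<S_p(\omega^0_\alpha)$, where
\begin{equation}
\omega_\alpha=(1-\alpha)\rho+\alpha\cN_\Omega(\rho),\qquad
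\omega^0_\alpha=(1-\alpha)\rho\dn+\alpha\cN_{\Omega_0}(\rho\dn).
\end{equation}

For $p\geq1$, take $\rho=P$. As $\alpha\to0$, we have $\lambda_0(\omega_\alpha)=1-\gamma\alpha+O(\alpha^2)$. Write the
other eigenvalues as $\alpha\xi_k$, $k\geq1$, so that $\sum_k\xi_k=\gamma+O(\alpha)$. Since $P$ has rank one,
interlacing gives $\xi_k\leq\lambda_{k-1}[\cN_\Omega(P)]=O(k^{-2})$. Thus $-\sum_k\xi_k\log\xi_k$ stays bounded, and
\begin{equation}
S_p(\omega_\alpha)=
\begin{cases}
\gamma\alpha\log(1/\alpha)+O(\alpha),&p=1,\\
\frac{p}{p-1}\gamma\alpha+o(\alpha),&1<p<\infty,\\
\gamma\alpha+o(\alpha),&p=\infty .
\end{cases}
\end{equation}
The same expansions hold for $\omega^0_\alpha$ with $\gamma_0$ in place of $\gamma$. The claim follows from \eqref{gap}
for small $\alpha$.

For $0<p<1$, choose integers $\ell\geq2/p$ and $n\geq4$. Let $Y$ be diagonal, with entries $1$ for $k\leq n$ and
$(n/k)^{\ell+2}$ for $k>n$. Then $Y\psi=\psi$, $\tr(YN^\ell)<\infty$ and $Y^{p-1}\leq(N+1)^\ell$. For $\delta>0$, put
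$\zeta=1+\delta\,\tr Y$ and
\begin{equation}
\rho=(P+\delta Y)/\zeta,\qquad\text{so that}\qquad\rho\dn=(P_0+\delta Y)/\zeta .
\end{equation}
Define $\Theta=\tr[\rho^{p-1}\cN_\Omega(\rho)]$ and $\Theta_0=\tr[(\rho\dn)^{p-1}\cN_{\Omega_0}(\rho\dn)]$. Both are
finite by the moment bounds. If $\{\ket{e_k}\}$ is an eigenbasis of $\rho$, then using the concavity of $x^p$ twice, we
get
\begin{equation}
\tr\,\omega_\alpha^p\leq\sum_k\bra{e_k}\omega_\alpha\ket{e_k}^p\leq\tr\rho^p+p\alpha(\Theta-\tr\rho^p).
\end{equation}
The states $\rho\dn$ and $\cN_{\Omega_0}(\rho\dn)$ are diagonal, say with entries $x_k$ and $y_k$. Applying monotone
convergence to the difference quotients at $\alpha=0$, we get
\begin{equation}
\tr(\omega^0_\alpha)^p=(1-\alpha)^p\sum_k\Big(x_k+\frac{\alpha y_k}{1-\alpha}\Big)^p
=\tr\rho^p+p\alpha(\Theta_0-\tr\rho^p)+o(\alpha).
\end{equation}
It remains to arrange that $\Theta<\Theta_0$. We have
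\begin{equation}
\zeta^p\delta^{1-p}\,\Theta=
\tr\left\{\Big[Y^{p-1}-P+\Big(\frac{\delta}{1+\delta}\Big)^{1-p}P\Big]\cN_\Omega(P+\delta Y)\right\}.
\end{equation}
As $\delta\to0$, this tends to $\tr[(Y^{p-1}-P)\cN_\Omega(P)]$. As $n\to\infty$, the latter tends to $\gamma$, because
$Y^{p-1}$ decreases to the identity. The same limits for $\Theta_0$ give $\gamma_0$. By \eqref{gap}, the result follows
on choosing $n$ large, then $\delta$ small, and then $\alpha$ small.
\end{proof}

By Theorem \ref{thm:maj}, the inputs in Theorem \ref{thm:renyi} give less output entropy than every pair of diagonal
states with the same spectra.

\section{Discussion}

Among diagonal inputs, the passive arrangement is optimal for all spectra, all transmissivities and all R\'enyi orders
at once. Among general inputs it is not, even for the von Neumann entropy. Hence, the reduction to passive states at
fixed spectra, which settles the case of a thermal port \cite{dtg1}, is not valid for two arbitrary inputs, although
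thermal states are optimal when only the input entropies are fixed.

Two questions are not answered here. First, our counterexamples for $p=1$ require $\eta$ to be close to $0$ or $1$, and
we do not know whether \eqref{ent} holds for $p=1$ at the balanced beam splitter. Second, our constructions perturb the
eigenvectors at both ports. It remains possible that \eqref{maj} holds whenever one input is diagonal and the other is
arbitrary. This would contain both the result of Ref. \cite{dtg1} for attenuators and the two-port case of Theorem
\ref{thm:maj}, and it would determine the minimum output entropy of every attenuator with a passive environment.

\end{document}
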